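\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,latexsym,times,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\em #1. }}{\hfill $\Box$\par\vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Qro}{{\mathbb Q}}
\newcommand{\Var}{{\mathbb V}{\rm ar}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\bta}{\bm{\eta}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{A contraction proof of annealed correlation and quenched noise
sensitivity in biased deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jonasson \cite{J} proved that deep networks of width $n$ with sign
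activations, Gaussian weights and Gaussian biases are quenched noise
sensitive, and identified the limit of their annealed covariance. We give a
simpler proof of the full theorem. In a log-odds coordinate, the map that
gives the expected distance between two signals after one layer is a global
contraction, with a constant that does not depend on the bias. One linear
recursion then replaces the separate analyses of small, large and
intermediate distances, and no Chernoff bounds are needed. The proof also
makes the range of depths explicit, and shows that $6\log\log n$ layers
suffice.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main theorem of \cite{J}. The question
behind that theorem, raised by Jonasson, Steif and Zetterqvist \cite{JSZ}, is
how much the label that a random deep neural network assigns to an input says
about the label it assigns to a slightly perturbed input.

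The model has width $n$, depth $T_n$ and a bias parameter $c_n\in[1/n,\bar c]$,
where $\bar c<\infty$ is fixed. A \emph{neuron} is a random function
\[
\xx\mapsto\sign(\btheta^\top\xx+b),\qquad \xx\in\{-1,1\}^n,
\]
with $\btheta\sim N(0,I_n)$ and $b\sim N(0,c_nn)$ independent. A \emph{layer}
is a map from $\{-1,1\}^n$ to itself whose $n$ coordinates are neurons. The
network $f:\{-1,1\}^n\to\{-1,1\}$ applies $T_n$ layers in succession and then
one output neuron, all neurons being independent. Its law is denoted by
$\Pro_f$.

An input $\bomega$ and its perturbation $\bta$ are drawn, independently of
$f$, from a joint law $\Qro$ with marginals $\Pro_{\bomega}$ and
$\Pro_{\bta}$. (The dependence of these laws on $n$ is suppressed.) As in
\cite{J}, the two assumptions on $\Qro$ are that
\begin{equation}\label{eq:distinct}
\Qro(\bomega=\bta)\to0\quad\text{as }n\to\infty,
\end{equation}
and the positive-correlation condition
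\begin{equation}\label{eq:positive}
\Cov_{\Qro}(h(\bomega),h(\bta))\ge0\quad\text{for every }
h:\{-1,1\}^n\to\{-1,1\}.
\end{equation}

The earlier proofs follow the normalized Hamming distance between two inputs
through the layers. This is a Markov chain with binomial transitions. For
networks without bias it was studied by Das, Gollapudi, Kumar and Panigrahy
\cite{DGKP} and in \cite{JSZ}, where it is shown that the outputs on two
inputs which are neither equal nor antipodal become uncorrelated. The biased
case was settled in \cite{J}. That proof first obtains a drift towards a fixed
point, uniform in the bias, from a concavity--convexity analysis and a
compactness argument. It then uses Chernoff bounds to take the chain away from
$0$, away from $1$ and through the bulk, and to keep it near the fixed point.

We replace all of these steps by the single inequality (\ref{eq:drift}) below,
which holds at every state of the chain. Of the binomial distribution we use
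only its mean, its variance and its mass at zero.

The reduction to the chain and the closing covariance computation are those of
\cite{JSZ,J}, and are included in full. Inequalities of the form
(\ref{eq:drift}) are the usual Foster--Lyapunov drift conditions \cite{MT},
and seeking a contraction in a log-ratio metric is a classical idea; see
Birkhoff \cite{B}. For the deterministic recursion at infinite width,
Blumenfeld, Gilboa and Soudry \cite{BGS} computed the slope at the fixed point
for sign activations, and Joudaki and Hofmann \cite{JH} proved global
convergence for general activations, using an odds-type potential in the
centered case. None of these results is used below.

The key to the proof is the following lemma, which also defines the constant
in the theorem. Logarithms are natural, and throughout
\[
\kappa=\frac{2}{\pi\sqrt{1+\bar c}}.
\]

\begin{lemma}\label{lemma:contraction}
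For $0<c\le\bar c$, define $g_c$ on $[0,1]$ and $L_c$ on $(0,1]$ by
\[
g_c(x)=\frac2\pi\arcsin\sqrt{\frac{x}{1+c}},\qquad
L_c(x)=\log\frac{x}{1+c-x}.
\]
Then, for all $x,y\in(0,1]$,
\begin{equation}\label{eq:contraction}
|L_c(g_c(x))-L_c(g_c(y))|\le\tfrac56\,|L_c(x)-L_c(y)|.
\end{equation}
Exactly one $v_c\in(0,1]$ satisfies $g_c(v_c)=v_c$, and it lies in
$[\kappa^2,1/2)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume (\ref{eq:distinct}) and (\ref{eq:positive}), and fix $0<\rho<\kappa$.
If
\[
6\log\log n\le T_n\le e^{\rho\sqrt n}
\]
for all large $n$, then the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] {\bf Quenched noise sensitivity:} The random variable
$\Cov_{\Qro}(f(\bomega),f(\bta))$ tends to $0$ in $L^1(\Pro_f)$, and hence in
probability.

\item[(ii)] {\bf Annealed correlation:} For constant $c_n=c>0$, both
\[
\Cov_{\Pro_f\times\Qro}(f(\bomega),f(\bta))\quad\text{and}\quad
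\Cov_{\Pro_f}\bigl(\E_{\Qro}[f(\bomega)],\E_{\Qro}[f(\bta)]\bigr)
\]
tend to $1-2v_c$.

\item[(iii)] {\bf Variance of the conditional output mean:} For constant
$c_n=c>0$, and provided that $\sum_{\xx}\Pro_{\bomega}(\xx)^2\to0$,
\[
\Var_{\Pro_f}\bigl(\E_{\Pro_{\bomega}}[f(\bomega)]\bigr)\to1-2v_c.
\]
\end{itemize}
\end{theorem}

This contains Theorem 1.2 of \cite{J}, where $n$ is odd,
$T_n/\log\log n\to\infty$ and the constant $\rho>0$ is not specified.

\section{Proofs}

We start with two elementary facts. The first is Sheppard's classical formula
for the signs of two Gaussians, in the form used in \cite{J}; compare Lemma
3.1 of \cite{JSZ}.

\begin{lemma}\label{lemma:neuron}
If $\xx,\yy\in\{-1,1\}^n$ differ in $nx$ coordinates, then a neuron takes
different values at $\xx$ and $\yy$ with probability $g_{c_n}(x)$.
\end{lemma}

\begin{proof}
The two values are $\sign(X+Y)$ and $\sign(X-Y)$, where
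$X=\btheta^\top(\xx+\yy)/2+b$ and $Y=\btheta^\top(\xx-\yy)/2$ are independent
centered Gaussians with variances $n(1+c_n-x)$ and $nx$. Up to a null set,
they differ exactly when $|X|<|Y|$. A standard Gaussian vector in the plane
has a uniform angle, so this has probability
$\frac2\pi\arctan\sqrt{x/(1+c_n-x)}=g_{c_n}(x)$.
\end{proof}

\begin{lemma}\label{lemma:log}
If a random variable $Z$ has mean $\mu\ge2$ and variance at most $\mu$, then
\[
\E\bigl[\,|\log(Z/\mu)|\,;\,Z\ge1\bigr]\le\frac{2\log\mu}{\sqrt\mu}.
\]
\end{lemma}

\begin{proof}
By concavity, among the chords of the logarithm between $\mu$ and a point
$z\ge1$, the steepest is the one with $z=1$. Thus
$|\log(z/\mu)|\le|z-\mu|\,(\log\mu)/(\mu-1)$ for $z\ge1$. Now use
$\E|Z-\mu|\le\sqrt\mu$ and $\mu-1\ge\mu/2$.
\end{proof}

From here on we write $g$, $L$ and $v$ for $g_c$, $L_c$ and $v_c$. Since
$\arcsin u\ge u$, we have for $0\le x\le1$
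\begin{equation}\label{eq:sqrt}
g(x)\ge\kappa\sqrt x,\qquad
1-g(x)=\frac2\pi\arcsin\sqrt{\frac{1+c-x}{1+c}}\ge\kappa\sqrt c.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lemma:contraction}]
Let $x\in(0,1]$ and $p=g(x)\in(0,1)$. By the definition of $g$,
$L(x)=2\log\tan(\pi p/2)$, and differentiating gives
$L'(x)=2\pi g'(x)/\sin\pi p$. Hence
\[
0<\frac{(L\circ g)'(x)}{L'(x)}=\frac{\sin\pi p}{2\pi}\,L'(p)
\le\frac1{2\pi}\left(\frac{\sin\pi p}{p}+\frac{\sin\pi p}{1-p}\right)
\le\frac{\pi+2}{2\pi}<\frac56.
\]
Here, of the two fractions in parentheses, the one with the smaller
denominator is at most $\pi$ and the other is at most $2$. As $L'>0$,
integration gives (\ref{eq:contraction}). A fixed point in $[\kappa^2,1/2)$
exists because $g(\kappa^2)\ge\kappa^2$, by (\ref{eq:sqrt}), and $g(1/2)<1/2$.
By (\ref{eq:contraction}) there is no other in $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
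Put $c=c_n$ and $T=T_n$, and let $n$ be so large that $\kappa\sqrt n\ge2$.
Constants in $O(\cdot)$ depend only on $\bar c$.

Fix two distinct inputs $\xx$ and $\yy$, and let $D_t$ be the fraction of
coordinates in which their images after $t$ layers differ. By Lemma
\ref{lemma:neuron} and the independence of the neurons, $(D_t)$ is a Markov
chain in which $nD_{t+1}$ is ${\rm Bin}(n,g(D_t))$ given $D_t$, and
$\Pro_f(f(\xx)\ne f(\yy))=\E[g(D_T)]$. Define
\[
V(x)=|L(x)-L(v)|\quad\text{for }0<x\le1,\qquad V(0)=0.
\]
We claim that at every state $x$,
\begin{equation}\label{eq:drift}
\E[V(D_{t+1})\mid D_t=x]\le\tfrac56V(x)+O(n^{-1/4}\log n).
\end{equation}
At the absorbing state $0$ the left side vanishes. So condition on
$D_t=x\ge1/n$, and put $p=g(x)$. The variables
\[
Z_1=nD_{t+1},\qquad Z_2=n(1+c-D_{t+1})
\]
have means $\mu_1=np$ and $\mu_2=n(1+c-p)$, and their common variance
$np(1-p)$ is at most either mean. By (\ref{eq:sqrt}) and $x,c\ge1/n$, both
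means lie in $[\kappa\sqrt n,(1+\bar c)n]$. If $D_{t+1}=0$, then
$V(D_{t+1})=0$. Otherwise $Z_1\ge1$, $Z_2\ge nc\ge1$ and, by
(\ref{eq:contraction}) with $y=v$,
\[
V(D_{t+1})\le V(p)+|L(D_{t+1})-L(p)|
\le\tfrac56V(x)+\left|\log\frac{Z_1}{\mu_1}\right|
+\left|\log\frac{Z_2}{\mu_2}\right|.
\]
Lemma \ref{lemma:log} now gives (\ref{eq:drift}).

Since $D_0,c\ge1/n$ and $\kappa^2\le v<1/2$, we have $V(D_0)=O(\log n)$.
Iterating (\ref{eq:drift}) and summing the geometric series therefore yields
\[
\E[V(D_T)]=O\bigl((5/6)^T\log n+n^{-1/4}\log n\bigr),
\]
which tends to $0$ because $T\ge6\log\log n$ and $6\log(6/5)>1$. From a
nonzero state the chain jumps to $0$ with probability
$(1-p)^n\le e^{-\kappa\sqrt n}$, so
$\Pro_f(D_T=0)\le Te^{-\kappa\sqrt n}\to0$. Finally, $L'\ge1$ on $(0,1]$, so
$|g(x)-v|\le V(g(x))\le V(x)$ for $x>0$. Consequently
\begin{equation}\label{eq:pair}
\bigl|\Pro_f(f(\xx)\ne f(\yy))-v\bigr|\le\E[V(D_T)]+\Pro_f(D_T=0)\to0,
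\end{equation}
uniformly over $\xx\ne\yy$.

It remains to average over the inputs. Let $\Delta=\{(\xx,\yy):\xx=\yy\}$. By
(\ref{eq:pair}) and $f(\xx)^2=1$, uniformly over all laws $R$ on pairs of
inputs,
\begin{equation}\label{eq:average}
A(R):=\sum_{\xx,\yy}R(\xx,\yy)\,\E_{\Pro_f}[f(\xx)f(\yy)]
=1-2v+2vR(\Delta)+o(1).
\end{equation}
Negating the weights and the bias of the output neuron turns $f$ into $-f$ and
preserves its law, so $\E_{\Pro_f}[f(\xx)]=0$ for every $\xx$. Thus, with
$\Pi=\Pro_{\bomega}\times\Pro_{\bta}$, the two covariances in (ii) are
$A(\Qro)$ and $A(\Pi)$, and the variance in (iii) is
$A(\Pro_{\bomega}\times\Pro_{\bomega})$. Also,
$\E_{\Pro_f}[\Cov_{\Qro}(f(\bomega),f(\bta))]=A(\Qro)-A(\Pi)$, so
(\ref{eq:average}) and (\ref{eq:distinct}) give
\[
\E_{\Pro_f}\bigl[\Cov_{\Qro}(f(\bomega),f(\bta))\bigr]+2v\,\Pi(\Delta)
=2v\,\Qro(\Delta)+o(1)\to0.
\]
By (\ref{eq:positive}) the covariance inside the expectation is nonnegative,
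so each of the two terms on the left tends to $0$. For the first term this is
(i). For the second, it gives (ii) when we apply (\ref{eq:average}) to $\Qro$
and $\Pi$. Part (iii) is (\ref{eq:average}) with
$R=\Pro_{\bomega}\times\Pro_{\bomega}$, for which
$R(\Delta)=\sum_{\xx}\Pro_{\bomega}(\xx)^2\to0$.
\end{proof}

\end{document}
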